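\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\est}{\overline{X}}

\title{A Short Proof of the Failure Bound for Open Loop Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent that plans with Open Loop UCT can save computation by reading several consecutive actions from a single tree. Lecarpentier, Infantes, Lesire and Rachelson bounded the probability that the action read at depth $d$ is suboptimal by a negative power of a $d$-fold logarithm of the budget. We give a short, self-contained proof of their theorem under the same tail assumption. It rests on one comparison of upper confidence bounds, made at the last trial of the most tried action, and on one union bound. The argument also gives more: at every fixed depth, the failure probability decreases polynomially in the budget. Two examples then show that the constant of the theorem must depend on the problem and that the tail assumption cannot be dropped.
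\end{abstract}

\section{Introduction}

Tree-search planners such as UCT \citep{kocsis} usually build a new tree before each action. \citet{olta} proposed instead to descend into the sub-tree of the recommended action and to keep using its statistics. Their main result, Theorem~1 of their paper, bounds the probability that the recommendation obtained after $d$ descents is not optimal for its node.

Their proof has three layers. A logarithmic lower bound on the number of trials of each action is quoted from \citet{kocsis}. A tail inequality is then applied conditionally on the number of trials. Lastly, the result is averaged over the random budget of the sub-tree, which is itself bounded by iterating the first layer. Both conditionings are delicate, because the counts depend on the sampled returns. We know of no other proof of this theorem. Later analyses of tree search, such as that of \citet{shah}, replace the logarithmic exploration bonus by a polynomial one.

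Our starting point is that the recommended action is, with high probability, the most tried one. Its sub-tree then receives a constant fraction of the budget by the pigeonhole principle. The tools come from the study of a single bandit with independent rewards. In that setting, \citet{bubeck} obtain polynomial error rates for both the empirical best arm and the most played arm. Comparing indices at the last pull of an arm is a standard device, which \citet{khamaru} use in particular to show that an optimal arm gets a constant fraction of the pulls. What we add is that one such comparison replaces all three layers above.

The paper makes three points.
(1) A deterministic lemma bounds the counts, identifies the recommended action and bounds the next budget, all from the same inequality (Section~\ref{sec:theory}).
(2) A union bound along one fixed branch then yields a polynomial rate, which implies the original bounds. No bandit result is quoted and no conditioning is needed (Section~\ref{sec:theory}).
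(3) We examine the role of the hypotheses (Section~\ref{sec:hyp}). The proof does not depend on that last section.

\section{Background}

\subsection{Tree Representation}

We consider a discounted Markov Decision Process (MDP) with $K\ge2$ actions and a generative model. A node of the search tree is a finite sequence of actions applied from the initial state. Each of the $n$ iterations of the search descends from the root, expands a leaf, performs a roll-out and backs up the sampled returns. A \textbf{trial} is one selection of an action at a node, and the \textbf{budget} of a node is the total number of trials made there. The root has budget $n$. An action tried $T$ times gives its child the budget $T$. We also allow $T-1$, to cover implementations that spend the first visit on a roll-out.

\subsection{Open Loop UCT}

At a given node, let $\est_{i,u}$ be the average of the first $u$ returns of action $i$. Untried actions are selected first. Afterwards, if the node has seen $t$ trials, $u_i$ of them for action $i$, Open Loop UCT selects an action maximizing
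\[
\est_{i,u_i}+c_{t,u_i},
\qquad
c_{t,u}=2C_p\sqrt{\frac{\ln t}{u}},
\]
where $C_p>0$. When the search stops, the \textbf{recommended action} of a node is the one with the largest average return. All ties are broken arbitrarily. We write $\mathcal T_d$ for the sub-tree reached by following $d$ recommendations, $b(d)$ for the budget of its root and $\widehat I^d$ for the action recommended there.

\section{Theoretical Analysis}
\label{sec:theory}

We first recall the hypotheses. Lemma~\ref{lem} then treats a single node, without any probability, and Theorem~\ref{thm} applies it along the optimal branch.

\begin{assumption}
\label{ass}
Returns lie in $[0,1]$. At each node, $\mathbb E\,\est_{i,u}$ tends to a limit $X_i$ as $u\to\infty$, and a unique action $i^*$, called node-wise optimal, maximizes $X_i$. For some $\kappa>0$, the tail inequalities
\[
P\big(|\est_{i,u}-\mathbb E\,\est_{i,u}|\ge x\big)\le 2e^{-\kappa ux^2}
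\]
hold for all actions $i$, all $u\ge1$ and all $x>0$.
\end{assumption}

These are the hypotheses of \citet{olta}, who adopt the tail inequalities from \citet{kocsis} at the end of the proof of their Lemma~2. The Hoeffding form used there is the case $\kappa=2$ for returns in $[0,1]$. Requiring a deviation of $c_{t,u}$ on either side to have probability at most $t^{-4}$ corresponds to $\kappa=C_p^{-2}$. The averages $\est_{i,u}$ are defined for all $u$ by letting the search run forever.

We use only one consequence of the tail inequalities. Given a node and $\varepsilon>0$, the bias $|\mathbb E\,\est_{i,u}-X_i|$ exceeds $\varepsilon/2$ for only finitely many $u$. Hence there are $A,\lambda>0$ such that
\begin{equation}
\label{eq:tail}
P\big(|\est_{i,u}-X_i|\ge\varepsilon\big)\le Ae^{-\lambda u}
\qquad\text{for all $i$ and all $u\ge1$.}
\end{equation}

The \textbf{gap} of a node is $\min_{i\ne i^*}(X_{i^*}-X_i)\in(0,1]$. Let $i_d^*$ and $\delta^d$ be the optimal action and the gap at the root of $\mathcal T_d$. The original theorem concerns sub-trees with $b(d)>K$, and we bound
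\[
p_d(n)=1-P\big(b(d)>K\text{ and }\widehat I^d=i_d^*\big).
\]
This is at least the probability that $\widehat I^d\ne i_d^*$, whether that event is intersected with $\{b(d)>K\}$ or conditioned on it. For $\rho>0$, let $f(t)=\lceil\rho\ln t\rceil$ and let $f^d$ be its $d$-th iterate. We set $f(0)=0$ and read a negative power of $0$ as $+\infty$.

Since $c_{b,b/(2K)}\to0$ as $b\to\infty$, for each $\varepsilon\in(0,1]$ we can fix $b_0(\varepsilon)\ge4K$ such that $c_{b,b/(2K)}\le\varepsilon$ for all $b\ge b_0(\varepsilon)$.

\begin{lemma}
\label{lem}
\textbf{The most tried action.}
Let a node have budget $b\ge b_0(\varepsilon)$, and put $m(b)=C_p^2\ln\frac{b}{2K}$.
\begin{enumerate}
\item[(a)] Every action is tried at least $m(b)$ times.
\item[(b)] Suppose that the gap is at least $3\varepsilon$ and that $|\est_{i,u}-X_i|<\varepsilon$ for all $i$ and all $u\ge m(b)$. Then $i^*$ is recommended, and it is tried at least $b/K$ times.
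\end{enumerate}
\end{lemma}

\begin{proof}
Let $j$ be a most tried action, so that it has at least $b/K$ trials. Let $t$ and $u_1,\dots,u_K$ be the counts just before its last trial. Then $b\ge t\ge u_j\ge b/K-1\ge b/(2K)$, so $c_{t,u_j}\le\varepsilon$. Since $j$ is selected again, no action is untried, and every $i$ satisfies
\begin{equation}
\label{eq:key}
\est_{i,u_i}+c_{t,u_i}\le\est_{j,u_j}+\varepsilon .
\end{equation}
Returns lie in $[0,1]$, so \eqref{eq:key} gives $c_{t,u_i}\le2$, that is, $u_i\ge C_p^2\ln t\ge m(b)$. This proves (a).

Under the hypotheses of (b), all estimates are therefore within $\varepsilon$ of their limits, both at that moment and at the end of the search. So $i^*$ is recommended. Moreover, \eqref{eq:key} with $i=i^*$ gives $X_{i^*}-\varepsilon<X_j+2\varepsilon$, which forces $j=i^*$.
\end{proof}

In \citet{olta}, $\rho$ is an unspecified constant such that every action has at least $f(b)$ trials whenever $b>K$. Part (a) shows that every small enough $\rho>0$ has this property. Indeed, let $b_1=\max\{b_0(1),4K^2\}$ and $\rho\le\min\{C_p^2/2,\,1/\ln b_1\}$. Then $m(b)\ge\rho\ln b$ for $b\ge b_1$, while $f(b)\le1$ for $b<b_1$. One and the same $\rho$ thus serves for the counts and for the following theorem.

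\begin{thm}
\label{thm}
\textbf{Failure probability after $d$ descents.}
Under Assumption~\ref{ass}, for each $d\ge1$ there are $C,\alpha>0$ such that
\begin{equation}
\label{eq:poly}
p_d(n)\le Cn^{-\alpha}\qquad\text{for all }n\ge1 .
\end{equation}
Consequently, there is $\rho_0>0$ such that, for all $\rho\in(0,\rho_0]$ and all $n\ge1$,
\begin{align}
p_d(n)&\le\lceil\rho\ln b(d-1)\rceil^{-\frac\rho2(\delta^d)^2},\label{eq:rec}\\
p_d(n)&\le f^d(n)^{-\frac\rho2(\delta^d)^2},\label{eq:iter}
\end{align}
whichever values $b(d-1)$ and $\delta^d$ take. For each $\rho>\rho_0$, both bounds hold for all large enough $n$.
\end{thm}

\begin{proof}
Let $v_0$ be the root and let $v_{k+1}$ be the child of $v_k$ under its optimal action. These nodes are not random. Let $3\varepsilon$ be the smallest gap among $v_0,\dots,v_d$, and put $N=n/(2K)^d$. To prove \eqref{eq:poly} we may assume $N\ge b_0(\varepsilon)$, by enlarging $C$. Let $G$ be the event that $|\est_{i,u}-X_i|<\varepsilon$ at each of $v_0,\dots,v_d$, for all $i$ and all $u\ge m(N)$.

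On $G$, suppose that $\mathcal T_k$ is rooted at $v_k$ and that $b(k)\ge n/(2K)^k$, as is the case for $k=0$. By Lemma~\ref{lem}(b), the recommendation at $v_k$ is optimal and $b(k+1)\ge b(k)/K-1\ge b(k)/(2K)$. By induction on $k\le d$, the event $G$ implies $b(d)\ge N>K$ and $\widehat I^d=i_d^*$. Taking $A,\lambda$ in \eqref{eq:tail} common to the $d+1$ nodes, we obtain
\begin{equation}
\label{eq:union}
p_d(n)\le P(G^c)\le K(d+1)\sum_{u\ge m(N)}Ae^{-\lambda u}
\le\frac{K(d+1)A}{1-e^{-\lambda}}\Big(\frac{N}{2K}\Big)^{-\lambda C_p^2},
\end{equation}
which is \eqref{eq:poly}.

It remains to compare a power of $n$ with a logarithm. For any fixed $\rho>0$ and all large $n$, \eqref{eq:poly} gives
\begin{equation}
\label{eq:log}
p_d(n)\le f(n)^{-\rho/2}\quad\text{and}\quad f(n)\le n .
\end{equation}
To cover every $n$, choose $n_0\ge e^2$ such that $p_d(n)\le1/\ln n$ for $n\ge n_0$, and let $\rho\le\rho_0=1/\ln n_0$. If $f(n)\le1$, then \eqref{eq:log} is trivial. Otherwise $\rho\ln n>1$, so $n>n_0$ and $f(n)\le2\rho\ln n\le\ln n$. Thus $p_d(n)\le1/f(n)$, and \eqref{eq:log} holds again. Finally, \eqref{eq:log} implies \eqref{eq:rec} and \eqref{eq:iter}, because $\delta^d\le1$ and, $f$ being nondecreasing, both $f(b(d-1))$ and $f^d(n)$ are at most $f(n)$.
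\end{proof}

Inequalities \eqref{eq:rec} and \eqref{eq:iter} are the two assertions of Theorem~1 of \citet{olta}. Inequality \eqref{eq:poly} shows that, under their hypotheses, no logarithm need be lost from one depth to the next. Its proof even bounds the probability that any one of the first $d+1$ recommendations is wrong.

\section{Analysis of the Hypotheses}
\label{sec:hyp}

\subsection{The Constant $\rho$}

Our $\rho_0$ depends on the MDP and on $d$. The original statement leaves the dependencies of $\rho$ implicit. We show that both are necessary if the bounds are to hold for every $n$. In particular, a constant that is valid for the counts is not automatically valid for the theorem.

\textbf{Dependence on the MDP.}
Take $K=4$, discount factor $0$ and $0<\eta<1/4$. In every state, action $1$ pays $1/2$. Each other action pays $0$ with probability $4\eta$ and $1/2+\eta$ otherwise, independently of the past. Assumption~\ref{ass} holds by Hoeffding's inequality, and every gap equals $\eta+4\eta^2$.

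Fix any $\rho>0$ and $d\ge1$. By Lemma~\ref{lem}(a), we can choose $n$, independently of $\eta$, such that $f^d(n)\ge2$ and $b(d)>K$ on every run. Action $1$ is recommended at depth $d$ only if each of the three other actions has paid $0$ there. At most $n$ trials are made at that depth, so $1-p_d(n)\le(4n\eta)^3$. But \eqref{eq:iter} requires $1-p_d(n)\ge1-2^{-\rho\eta^2/2}$, which is of order $\eta^2$. Hence \eqref{eq:iter} fails for small $\eta$.

\textbf{Dependence on the depth.}
Let the state record the depth, and use at each depth $d\ge1$ a value $\eta_d$ that defeats $\rho=1/d$. It also defeats every larger $\rho$. In this single MDP, no $\rho>0$ serves all depths.

On the other hand, suppose that the gaps along the optimal branch are all at least $3\varepsilon$, and that \eqref{eq:tail} holds there with common constants. Then one $\rho$ gives \eqref{eq:iter} for all $d$. Only the case $f^d(n)\ge2$ matters. In that case each of the $d$ applications of $f$ is to some $t>e^{1/\rho}$, and for small $\rho$ such a $t$ satisfies $f(t)\le\ln t\le t/(2K)^2$. Thus $n\ge(2K)^{2d}$, so $N\ge\sqrt n$ and $d\le\ln n$. Now \eqref{eq:union} gives $p_d(n)\le1/\ln n$ beyond a threshold $n_0$ independent of $d$, and the proof ends as before.

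\subsection{The Tail Inequalities}

\textbf{Tails at depth $d$ only.}
The iterated bound survives if \eqref{eq:tail} is granted only at the nodes of depth $d$. Lemma~\ref{lem}(b) and the union bound of \eqref{eq:union}, taken over these $K^d$ nodes, give $\alpha>0$ and $s_0>K$ such that
\[
P\big(\widehat I^d\ne i_d^*,\ b(d)\ge s\big)\le s^{-\alpha}\qquad\text{for }s\ge s_0 .
\]
Lemma~\ref{lem}(a) gives $\beta>0$ and $t_0>1$ such that $b(k-1)\ge t\ge t_0$ implies $b(k)\ge\beta\ln t\ge s_0$. Let $\rho\le\min\{\alpha,\beta,1/\ln t_0\}$. When $f(t)\ge2$, the inequality $b(k-1)\ge t$ then implies $b(k)\ge\max\{f(t),s_0\}$. So the recursive bound holds in the form
\[
P\big(\widehat I^d\ne i_d^*,\ b(d-1)\ge t\big)\le f(t)^{-\rho/2}\qquad\text{for all }t\ge1 .
\]
If $f^d(n)\ge2$, then $b(d-1)\ge f^{d-1}(n)$ and $b(d)>K$ on every run, and $t=f^{d-1}(n)$ yields \eqref{eq:iter}.

\textbf{No tail assumption.}
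\citet{shah} point out that exponential tails should not be expected in general at the internal nodes of UCT. The theorem is false if the assumption is simply removed. Our example adds a noisy leaf to a chain of the kind introduced by \citet{coquelin}; see also \citet{orseau}.

There are four non-terminal states $x_0,\dots,x_3$, the initial state is $x_0$ and the discount factor is $1/2$. The action \emph{stop}, which is also the roll-out policy, pays $1/8$ and ends the episode. For $k\le2$, the action \emph{go} leads from $x_k$ to $x_{k+1}$, and pays $1/2$ at $x_0$ and $0$ at $x_1,x_2$. At $x_3$ it ends the episode with a Bernoulli reward of mean $3/4$.

The estimate of \emph{go} at $x_3$ converges by the law of large numbers. Wherever the estimate of \emph{go} has a limit above $1/8$, \emph{stop} gets only $O(\ln t)$ of the first $t$ trials, so the average return of the node has that same limit. The limits for \emph{go} at $x_3,x_2,x_1,x_0$ are thus $3/4$, $3/8$, $3/16$ and $19/32$, and \emph{go} is the unique optimal action everywhere. Once tried, it is always recommended at the root.

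Put $g(t)=1+1024\,C_p^2\ln t$. Until a Bernoulli draw gives $1$, the estimates of \emph{go} at $x_1,x_2,x_3$ are at most $1/16$. After $u\ge1$ trials, it can then be selected again only if $c_{t,u}\ge1/16$, that is, $u+1\le g(t)$. During $n$ iterations, up to and including the first successful draw, \emph{go} is therefore tried at most $g(n)$ times at $x_1$, $g^2(n)$ times at $x_2$ and $g^3(n)$ times at $x_3$, where powers denote iterates. If the first $\lfloor g^3(n)\rfloor$ draws are $0$, no success occurs at all and \emph{stop} is recommended at depth $1$. For some $c>0$ and all large $n$, we get
\[
p_1(n)\ge4^{-g^3(n)}\ge(\ln\ln n)^{-c}.
\]
This contradicts \eqref{eq:rec} and \eqref{eq:iter} at $d=1$, for every $C_p>0$ and every $\rho>0$.

\section{Conclusion}

The failure bound for re-used sub-trees follows from one inequality, written at the last trial of the most tried action, and from a union bound along the optimal branch. Under the original hypotheses, this argument improves the iterated logarithm to a polynomial rate at each fixed depth. The tail assumption is a real restriction on the MDP, and no choice of $C_p$ enforces it in general. It would be useful to have conditions on rewards and transitions that guarantee a polynomial rate directly.

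\end{document}
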